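# A Dichotomy for Definitions of Action Value in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-value methods look for a policy that is greedy with respect to its own action values. Perkins (2002) made this search sound for partially observable Markov decision processes by changing the definition of action value. We determine which definitions make the search tractable, within a class that allows nonlinear and action-dependent assignment of credit. If a definition yields a gradient in every POMDP, then a nearly greedy policy can be learned in polynomial time. If it fails to yield a gradient in even one POMDP, then finding such a policy is PPAD-hard. In the latter case, unless the credit for an immediate reward fades rapidly with time, every algorithm also needs exponentially many episodes. Finally, we show that Perkins's definition is, up to scale and baselines, the only one that ranks a single choice by expected return and always admits a deterministic greedy policy.

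## Introduction

Q-Learning, Sarsa(λ) and Monte Carlo control are often run on partially observable Markov decision processes (POMDPs), with observations standing in for states. They can then oscillate forever (Gordon 1996; Young & Sutton 2020). Fixed points exist once action selection is made continuous (de Farias & Van Roy 2000; Perkins & Pendrith 2002), and they can be reached if the policy responds weakly enough to the action values (Perkins & Precup 2003). Neither fact gives an efficient way to reach a policy that is nearly greedy.

Two remedies are known to work in general. One is to follow the gradient of a fixed objective (Williams 1992; Baird & Moore 1999; Sutton *et al.* 2000). The other, due to Perkins (2002), keeps greedy improvement and alters the meaning of an action value in three ways. Only the first occurrence of an observation counts, the action under evaluation is repeated at every later occurrence, and discounting runs from the start of the episode.

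Were these alterations necessary? A better algorithm might succeed with the ordinary definition, or with one of the many variants that truncate, clip or reweight returns. A counterexample to one update rule does not exclude this. Nor does a proof that an update is not a gradient (Nota & Thomas 2020), since contractions and zero-sum games are tractable without being gradient problems.

We answer the question for a broad class of definitions at once. Call a definition *conservative* if in every POMDP its action values form the gradient of some function of the policy. Conservative definitions can be learned in polynomial time, by a standard argument (Theorem 2). Our main result is the converse. Every other definition leads to a PPAD-hard problem (Theorem 3) and, under a mild further condition, to an exponential lower bound on episodes that needs no complexity assumption (Theorem 4). These bounds apply to all algorithms, including those that build models or explore with memory. For deterministic policies, the classification singles out Perkins's definition (Theorem 5). Undoing any one of his three alterations gives an intractable definition.

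The central step starts from an arbitrary POMDP in which the action values are not a gradient. From it we build a device through which one observation influences a second without being influenced in return. Such devices can be wired together to simulate games.

Viewing observations as players goes back at least to Pendrith and McGarity (1998), who studied the equilibria of several customary return estimators. Tewolde *et al.* (2023) study the complexity of equilibria for a forgetful agent with a single objective, which corresponds to our conservative case. Li and Oikonomou (2024) prove a conditional quasi-polynomial lower bound for a different self-consistency problem, that of an agent with a misspecified model. The closest precedents for the form of our results lie outside reinforcement learning. Gopalakrishnan, Marden, and Wierman (2014) show that cost-sharing rules which guarantee pure equilibria must induce potential games. Chen, Paparas, and Yannakakis (2013) amplify one non-monotone market into PPAD-hardness. Our reductions start from lower bounds for games due to Rubinstein (2016; 2018).

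## Problem Formulation

A POMDP has a set $\mathcal O$ of $N$ observations and, for each $o\in\mathcal O$, a set $A(o)$ of at most $A$ actions. The number of hidden states is finite but unrestricted. Probabilities and rewards are rational, rewards lie in $[-1,1]$, and episodes last at most $H$ steps. A trajectory is written
$$\tau=(o_0,a_0,r_0,\ldots,o_{T-1},a_{T-1},r_{T-1}),$$
and its return is $R(\tau)=\sum_t\gamma^tr_t$, for a rational $\gamma\in(0,1]$. The *record* of $\tau$ is what remains when the actions are deleted. Its *prefix at $t$* is $(o_0,r_0,\ldots,r_{t-1},o_t)$.

A policy $\pi$ assigns to each observation $o$ a distribution $\pi_o=(\pi_{o,a})_a$ on $A(o)$. A learning algorithm must output such a policy, but it may behave in any way while gathering episodes. For learning algorithms, "polynomial" means polynomial in $N$, $A$, $H$, the bit length of the rewards, $1/\epsilon$ and $\log(1/\delta)$, where $\epsilon$ is the tolerance and $\delta$ is the failure probability.

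## Defining Action Value

A *definition of action value* has two parts. The first is a *schedule*, which looks at $o_0,\ldots,o_t$ and declares whether step $t$ is a *decision*. At a decision, the agent draws a new action from $\pi_{o_t}$. At any other step, it repeats the action it last took at $o_t$. The first occurrence of an observation is always a decision. A schedule is *persistent* if there are no other decisions, and it is *ordinary* if every step is a decision.

The second part is a *credit* $c_t(\tau)$ for each decision $t$ of each trajectory $\tau$. The action values are
$$Q^\pi_{o,a}=\sum_{t<H}E^{\pi,\,t\leftarrow a}\big\{\mathbf 1[t\text{ is a decision at }o]\;c_t(\tau)\big\}.\tag{1}$$
Here $t\leftarrow a$ means that if step $t$ is a decision at $o$, its draw is replaced by $a$. The probability of a trajectory has the form $p(\tau)\prod_s\pi_{o_s,a_s}$, where $s$ runs over decisions and $p$ does not depend on $\pi$. Hence, with $s$ and $t$ running over decisions,
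$$Q^\pi_{o,a}=\sum_\tau p(\tau)\sum_{t:\,(o_t,a_t)=(o,a)}c_t(\tau)\prod_{s\ne t}\pi_{o_s,a_s}.\tag{2}$$
We call the polynomial map $\pi\mapsto Q^\pi$ the *field* of the POMDP.

The credit $c_t=\sum_{u\ge t}\gamma^ur_u$ gives Perkins's action values under the persistent schedule, and the policy gradient under the ordinary one. Like Perkins, we do not divide by the number of visits. Division by visit counts and bootstrapping are treated in Corollary 3.

We consider all definitions that satisfy three conditions.

**(C1) Symmetry.** The schedule and the credits are unchanged when observations are renamed, or when the actions at an observation are renamed.

**(C2) Responsiveness.** If all rewards in $\tau$ are zero, so are all credits. Suppose instead that the rewards are $0,\ldots,0,1$, that the last step is a decision, and that no two decisions have the same observation-action pair. Then no credit is negative, and some decision at the last observation has positive credit.

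**(C3) Efficiency.** The schedule and the credits are computable in polynomial time, and credits are rational. On trajectories of at most $T$ steps, $|c_t|\le C(T)$ for an increasing integer polynomial $C\ge1$.

Credit may otherwise depend in any way on the whole trajectory. We write $C$ for $C(H)$, so that $|Q^\pi_{o,a}|\le HC$.

The *gap* of $\pi$ at $o$ is $\max_aQ^\pi_{o,a}-\langle\pi_o,Q^\pi_o\rangle$. A policy is *$\epsilon$-stable* if all of its gaps are at most $\epsilon$, and *stable* if they are zero. For Perkins's action values and deterministic policies, this is his criterion for $\epsilon$-local optimality. Because the field is continuous, Brouwer's theorem gives a stable policy under every definition. The issue is whether one can be found.

A definition is *conservative* if for every POMDP there is a function $J$ on the set of policies with
$$dJ=\sum_{o,a}Q^\pi_{o,a}\,d\pi_{o,a}.$$
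Adding to $Q^\pi_{o,a}$ a term that does not depend on $a$ changes neither this form nor any gap. We identify fields that differ by such terms.

An observation is *binary* if its actions are $\pm1$. We describe the policy there by its mean $x\in[-1,1]$, and we call $f=(Q_{o,+1}-Q_{o,-1})/2$ the *force* on $x$. The gap is then $|f|-xf$, which is 2-Lipschitz in $f$. If the field is the gradient of $J$, then $f=\partial J/\partial x$.

A definition is *action-blind* if its credits depend only on the record. By (C1), every persistent definition is action-blind. For action-blind definitions, conservativeness is a form of time consistency: every decision must compare possible futures exactly as the first decision does.

**Theorem 1** *An action-blind definition is conservative if and only if, for every decision $t$, the difference $c_t-c_0$ depends only on the prefix at $t$.*

**Proof:** Suppose the condition holds. The differences $c_t-c_0$ contribute to (1) a term that does not depend on $a$. By (2), what remains is the gradient of $J(\pi)=E^\pi\{c_0\}$.

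Suppose it fails. Then two records $\sigma,\sigma'$ share their prefix at some decision $t\ge1$, and
$$\alpha=\tfrac12\big(c_0(\sigma)-c_0(\sigma')\big)\quad\text{differs from}\quad\beta=\tfrac12\big(c_t(\sigma)-c_t(\sigma')\big).$$
If $o_0\ne o_t$, make both binary and put $u=a_0$ and $v=a_t$. If $o_0=o_t$, give this observation the actions $\{\pm1\}^2$, and let $u$ be the first coordinate of $a_0$ and $v$ the second coordinate of $a_t$. Give all other observations one action.

The environment produces the common prefix. It then completes $\sigma$ if $uv=1$, and $\sigma'$ otherwise. Up to constants, $c_0=\alpha uv$ and $c_t=\beta uv$. No other decision affects the record. If $x$ and $y$ are the means of $u$ and $v$, then
$$\sum_{o,a}Q^\pi_{o,a}\,d\pi_{o,a}=\alpha y\,dx+\beta x\,dy.\tag{3}$$
This form is not exact, because $\alpha\ne\beta$. □

Nothing so far ties the credits to the return. Consider POMDPs in which every episode starts at the same observation and only the first action has any effect. A definition is *calibrated* if, in all such problems, it orders the actions at that observation as their expected returns do.

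**Corollary 1** *If a definition is action-blind, calibrated and conservative, then for some $\kappa>0$ its credit is $c_t=\kappa\sum_{u\ge t}\gamma^ur_u$ plus a function of the prefix at $t$.*

**Proof:** This is the usual uniqueness argument for expected utility. In the problems just described, the value of a first action $a$ is $E\{c_0\mid a_0=a\}$, up to a term independent of $a$. Let $\sigma_0$ and $\sigma_1$ be the one-step records with rewards 0 and 1. Their credits are $0$ and some $\kappa>0$.

Take any record $\sigma$, a rational $r=r^+-r^-$ with $r^\pm\ge0$, and a small rational $h>0$. Let one action yield $\sigma$ with probability $h$ and $\sigma_1$ with probability $hr^-$. Let another yield $\sigma_1$ with probability $hr^+$. Both yield $\sigma_0$ otherwise. Calibration says that $c_0(\sigma)\ge\kappa r$ if and only if $R(\sigma)\ge r$. Thus $c_0=\kappa R$, and Theorem 1 gives the claim. □

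## Conservative Definitions

The positive half of the dichotomy uses small steps toward a greedy action, as in Jaakkola, Singh, and Jordan (1995) and Kakade and Langford (2002). Figure 1 gives the procedure. Under the persistent schedule it is hill-climbing of the kind performed by Perkins's MCESP algorithm.

```
ASCEND(ε)
  π ← any deterministic policy
  s ← 1 if the schedule is persistent, and ε/(8H²C) otherwise
  repeat
    Estimate every action value of π to within ε/8, giving a table q.
    Choose (o,a) to maximize q[o,a] − <π[o], q[o]>.
    if this maximum is at most 3ε/4 then return π
    π[o] ← (1−s) π[o] + s (point mass at a)
```

Figure 1: Learning under a conservative definition.

**Theorem 2** *For a conservative definition and $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$, ASCEND returns an $\epsilon$-stable policy in polynomial time, using $\tilde O(N^2AH^5C^4/\epsilon^4)$ episodes. If the schedule is persistent, the policy is deterministic.*

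**Proof:** Suppose all estimates have the stated accuracy. Then a returned policy is $\epsilon$-stable, and any pair used for an update satisfies $Q^\pi_{o,a}-\langle\pi_o,Q^\pi_o\rangle\ge\epsilon/2$.

A step of size $u$ changes the law of an episode by at most $Hu$ in total variation. By (1), it changes each action value by at most $2H^2Cu$. For a non-persistent schedule, an update therefore increases $J$ by at least
$$\int_0^s\big(\epsilon/2-4H^2Cu\big)\,du=\frac{\epsilon^2}{32H^2C}.$$
For the persistent schedule, (2) shows that $Q^\pi_o$ does not depend on $\pi_o$, so the full step gains at least $\epsilon/2$. The values of $J$ lie in an interval of length $2NHC$. Hence there are at most $64NH^3C^2/\epsilon^2$ updates.

To sample (1), choose $t$ uniformly, run one episode with $t\leftarrow a$, and multiply the quantity in braces by $H$. The sample is unbiased and bounded by $HC$. Hoeffding's inequality and a union bound finish the proof. □

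## Non-Conservative Definitions

We first realize some simple gradient fields, which requires only (C1)–(C3). We then combine them with a single non-gradient field to obtain one-way influence. Constants in this section may depend on the definition.

### Building Blocks

A *component* is a POMDP whose start states carry nonnegative rational weights with an arbitrary sum, called its *mass*. We define its field by (2), which is linear in these weights. To add components, we take the disjoint union of their hidden states and identify observations that have the same name. Masses and fields then add. Dividing the weights by the total mass $W$ produces a POMDP and divides every gap by $W$.

**Lemma 1** *The gradient of each function below is the field of a component:*

*(a) $\langle\ell,\pi_o\rangle$, for any rational vector $\ell$;*

*(b) $\langle\pi_o,M\pi_{o'}\rangle$, for $o\ne o'$ and any rational matrix $M$;*

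*(c) $-m\|\pi_o\|^2/2$, for any rational $m\ge0$, provided the schedule is not persistent.*

*For bounded action sets, the component has bounded size and horizon, and its mass is at most a constant times the largest absolute coefficient. Any additional observations have one action.*

**Proof:** By scaling, assume the coefficients lie in $[-1,1]$. All rewards not mentioned are zero.

For (a), show $o$ and pay 1 with probability $(1+\ell_a)/2$. By (C1) and (C2), the field is a fixed positive multiple of $\ell$.

For (b), show $o$, then show $o'$, and pay 1 with probability $(1+M_{a,a'})/2$. Add a second component that shows the two observations in the opposite order. On a rewarded episode the two steps receive fixed credits $\alpha\ge0$ and $\beta>0$. The total field is $(\alpha+\beta)/2$ times the required gradient.

For (c), take a shortest sequence of observations whose last step is a decision at an observation seen before, and name that observation $o$. By minimality, there are two decisions at $o$ and one at each other observation. Give the others new names and one action each. Show the sequence, and pay 1 at the end if the two decisions at $o$ differ. By (C1) and (C2), $Q^\pi_{o,a}=\kappa'(1-\pi_{o,a})$ with $\kappa'>0$.

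In each case, rescale the mass to remove the positive factor. □

At a binary observation, (c) supplies any force $-mx$ with rational $m\ge0$.

### One-Way Links

In a gradient field, influence is reciprocal, because the Jacobian is symmetric. This is also the classical test for a potential game (Monderer & Shapley 1996). The next lemma turns any failure of reciprocity into influence that runs in one direction only.

**Lemma 2** *Suppose the definition is not conservative. There is a constant $K\ge1$ such that, for every rational $\eta\in(0,1]$, there is a component with the following properties.*

1. *Its mass is at most $K/\eta^2$. Its horizon and its numbers of states, observations and actions are at most $K$.*
2. *It has two distinguished binary observations, a target with mean $x$ and a source with mean $y$. The other observations are called helpers.*
3. *Under any policy for which every helper has gap at most $\eta^2/K$, the forces satisfy $|f_x-y|\le\eta$ and $|f_y|\le\eta$.*

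*If the schedule is persistent, then every helper has one action, and $f_x=y$ and $f_y=0$ exactly.*

**Proof:** A persistent definition is action-blind, so the proof of Theorem 1 supplies the field (3). Its two decisions are at different observations. Exchanging $\sigma$ and $\sigma'$ if necessary, assume $\alpha>\beta$. Add the gradient of $-\beta xy$ and divide by $\alpha-\beta$. This settles the persistent case.

Now suppose the schedule is not persistent. We will hold a non-gradient POMDP near one policy and use its linear response to a small disturbance.

Fix a POMDP whose field $G$ is not a gradient. Its $k$ observations will be helpers. Let $Z$ be its set of policies, and let $L$ be the space of vectors that sum to zero at each observation. Subtracting the mean action value at each observation, we may assume $G$ takes values in $L$. Since $Z$ is convex, the Jacobian of $G$ on $L$ cannot be symmetric everywhere. By continuity, there is a rational point $z^*$ in the relative interior of $Z$ at which the Jacobian $B:L\to L$ is not symmetric.

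Choose an integer $m$ such that $m-1$ is a Lipschitz constant for $G$ on $Z$ in the Euclidean norm. Put
$$\tilde G(z)=G(z)-G(z^*)-m(z-z^*).$$
By Lemma 1(a,c), this is the field of a component. It satisfies
$$\langle\tilde G(z)-\tilde G(z'),\,z'-z\rangle\ge\|z-z'\|^2\qquad(z,z'\in Z).\tag{4}$$
Since $\|B\|\le m-1$, the operator $P=(mI-B)^{-1}$ exists on $L$ and satisfies $\langle v,Pv\rangle\ge0$. It is rational and not symmetric. We can therefore choose rational $p,q\in L$ with
$$\langle p,Pq\rangle-\langle q,Pp\rangle=1.\tag{5}$$

Introduce the target and the source as new observations, and let $h\in(0,1]$ be a small rational. Our component has as its field $h^{-2}\tilde G$ plus the gradient of
$$h^{-1}\langle xp+yq,\,z-z^*\rangle-\tfrac12\langle p,Pp\rangle x^2-\tfrac12\langle q,Pq\rangle y^2-\langle q,Pp\rangle xy.\tag{6}$$
The two squares have nonpositive coefficients, so Lemma 1 supplies every term. The total mass is $O(h^{-2})$.

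Fix $x$ and $y$, and write $v=xp+yq$. The field on $Z$ is
$$F(z)=h^{-2}\big(\tilde G(z)+hv\big).$$
For small $h$, the point $\hat z=z^*+hPv$ lies in $Z$. Taylor's theorem gives $\tilde G(\hat z)=-hv+O(h^2)$. Thus $\|F(\hat z)\|\le K_1$, for a constant $K_1$ that does not depend on $x$, $y$ or $h$.

Suppose every helper has gap at most $\zeta$ at $z$. Then $\langle F(z),\hat z-z\rangle\le k\zeta$. With $e=(z-\hat z)/h$, inequality (4) gives
$$\|e\|^2\le\langle F(z)-F(\hat z),\,\hat z-z\rangle\le k\zeta+K_1h\|e\|,$$
and so $\|e\|\le\sqrt{k\zeta}+K_1h$.

Finally, differentiate (6) and substitute $(z-z^*)/h=xPp+yPq+e$. The terms in $x$ and $y$ cancel except for the one given by (5), leaving
$$f_x=y+\langle p,e\rangle,\qquad f_y=\langle q,e\rangle.$$
Take $h$ to be a small constant times $\eta$, and $\zeta=\eta^2/K$ with $K$ large. □

We call this component an *$\eta$-link* from the source to the target. Exchanging the names of the source's actions gives a *negated* link, with $f_x$ close to $-y$. Whenever we use several links, each has its own helpers.

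### Computational Hardness

Consider a game in which each player has actions $\pm1$ and mean action $x_i$. Let $d_i(x)$ be half the difference between player $i$'s expected payoffs for $+1$ and $-1$. The player's regret is $|d_i(x)|-x_id_i(x)$, and $x$ is an $\epsilon$-Nash equilibrium if all regrets are at most $\epsilon$.

We use Theorem 1 of Rubinstein (2018): *for some constant $\epsilon_0>0$, finding an $\epsilon_0$-Nash equilibrium of a two-action polymatrix game of degree three is PPAD-complete.* Payoffs are normalized to $[0,1]$. In such a game $d_i(x)=b_i+\sum_jw_{ij}x_j$, where $j$ runs over at most three neighbors, $|w_{ij}|\le1$ and $|b_i|\le3$.

**Theorem 3** *Suppose the definition is not conservative. For some constant $\nu>0$, finding a $(\nu/N)$-stable policy in an explicitly given POMDP is PPAD-hard. This holds with $O(N)$ hidden states and with $H$ and $A$ bounded by constants.*

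**Proof:** Fix a rational $0<\eta\le\min(1,\epsilon_0/61)$. Given a game with $n$ players, create a binary observation for each player $i$, and apply the force $b_i$ to it by Lemma 1(a). For each ordered pair of neighbors $(j,i)$, add an $\eta$-link from $j$ to $i$ scaled by $2+w_{ij}$, and a negated $\eta$-link scaled by 2.

Suppose all gaps in the sum are at most $\eta^2/K$. Every scale factor is at least 1, so Lemma 2 applies to every link. A player belongs to at most six ordered pairs, each with total scale at most 5. The force on $x_i$ is therefore within $30\eta$ of $d_i(x)$, and each regret is at most $\eta+60\eta\le\epsilon_0$.

The total mass and the number of states are $O(n)$, and $N\ge n$. Normalizing the mass gives the theorem. □

The factor $1/N$ only reflects that an episode of constant length visits a typical observation with probability $O(1/N)$.

### Exponentially Many Episodes

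Let $\kappa_n>0$ be the credit given to the last step of a trajectory with $n$ steps, distinct observations, and rewards $0,\ldots,0,1$. If returns are undiscounted, or are discounted from the moment of the decision, then $\kappa_n=1$.

We use a consequence of Corollary 1.9 of Rubinstein (2016), which strengthens a result of Babichenko (2016): *for some constant $\epsilon_1\in(0,1)$, every randomized algorithm that finds an $\epsilon_1$-Nash equilibrium of $n$-player, two-action games with payoffs in $[0,1]$ makes $2^{\Omega(n)}$ payoff queries.* After reducing $\epsilon_1$ and rounding, we may take $\epsilon_1$ and all payoffs to be rational.

**Theorem 4** *Suppose the definition is not conservative. There is a constant $\nu>0$ for which the following holds, with $\epsilon_n=\nu\,(\kappa_n/C(n))^4\,n^{-13}$. Any algorithm that, with probability at least $2/3$, finds an $\epsilon_n$-stable policy in every POMDP with $O(n)$ observations, $O(1)$ actions and horizon $n$ needs $2^{\Omega(n)}$ episodes in the worst case.*

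**Proof:** Take an $n$-player game. Each $d_i$ is multilinear and has values in $[-\frac12,\frac12]$, so it is $\frac12$-Lipschitz in each coordinate. Set
$$\theta=\frac{\epsilon_1}{6n},\qquad w=\frac{\theta}{nC(n)},\qquad\mu=w\kappa_n\le1,\qquad\eta=\frac{\theta\mu}{4}.$$

For each player, create three binary observations, which we name by their means $x_i$, $y_i$ and $z_i$. Add an $\eta$-link from $x_i$ to $z_i$, a negated $\eta$-link from $y_i$ to $z_i$, and an $\eta$-link from $z_i$ to $y_i$. This is a copying gadget of the kind used by Daskalakis, Goldberg, and Papadimitriou (2009).

For each $i$, also add a *payoff component* of mass $w$. It shows the observations $y_j$ for $j\ne i$ in order, and remembers the vector $s$ of actions taken. It then shows $x_i$, receives an action $a$, and pays 1 with probability $\frac12+a\,d_i(s)$. All other rewards are zero. This component exerts the force $\mu\,d_i(y)$ on $x_i$, and a force of magnitude at most $wC(n)/2$ on each $y_j$. Together, the payoff components exert at most $\theta/2$ on any $y_j$.

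Suppose all gaps in the sum are at most $\eta^2/K$, which is at most $\theta$. Lemma 2 gives
$$|f_{z_i}-(x_i-y_i)|\le\theta,\qquad|f_{y_i}-z_i|\le\theta,\qquad|f_{x_i}-\mu\,d_i(y)|\le\eta.$$

We claim that $|x_i-y_i|\le4\theta$. If $x_i-y_i>4\theta$, then $f_{z_i}>3\theta$. The gap at $z_i$ is $f_{z_i}(1-z_i)\le\theta$, so $z_i\ge2/3$. Since $\theta\le1/6$, it follows that $f_{y_i}\ge1/2$. The gap at $y_i$ then forces $y_i\ge1-2\theta$, contradicting $x_i\le1$. The case $y_i-x_i>4\theta$ is symmetric.

Consequently $|d_i(x)-d_i(y)|\le2n\theta$, and the regret of player $i$ at $x$ is at most
$$\frac{\eta^2/K+2\eta}{\mu}+4n\theta\le5n\theta\le\epsilon_1.$$

The total mass is at most $4nK/\eta^2$, and it does not depend on the game. After normalization, every $\eta^4/(4nK^2)$-stable policy therefore gives an $\epsilon_1$-Nash equilibrium. Since $\eta=\Theta(\kappa_n/(C(n)n^3))$, this tolerance has the stated order. For large $n$ the horizon is $n$.

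Whatever actions the learner takes, one episode can be simulated with at most two payoff queries. The query lower bound completes the proof. □

The POMDPs in this proof have exponentially many hidden states, unlike those in Theorem 3. They have only $2^{O(n)}$ deterministic policies. Up to the constant in the exponent, merely becoming stable is thus as costly as evaluating every deterministic policy.

Theorems 2, 3 and 4 combine to give the dichotomy.

**Corollary 2** *Unless PPAD can be solved in randomized polynomial time, $\epsilon$-stable policies can be learned in polynomial time if and only if the definition is conservative. If $1/\kappa_n$ is polynomially bounded, then, with no complexity assumption, they can be learned from polynomially many episodes if and only if the definition is conservative.*

### Averaging and Bootstrapping

Many algorithms divide credit by a visit count, or add terms computed from the current table. Their fixed points for a policy $\pi$ are tables $q$ such that, for all $o$ and $a$,
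$$\sum_{t<H}E^{\pi,\,t\leftarrow a}\big\{\mathbf 1[t\text{ is a decision at }o]\,(c_t+\phi_t-w_tq_{o,a})\big\}=0.\tag{7}$$
We allow the weights $w_t$ and the bootstrap terms $\phi_t$ to depend arbitrarily on $\tau$, $\pi$ and $q$. We require only that $|w_t|\le C$ and $|\phi_t|\le C\|q\|_\infty$, and that $w_0=1$ and $\phi_0=0$ in one-step episodes. Neither modification rescues a non-conservative credit.

**Corollary 3** *Theorems 3 and 4 remain true when a policy's gaps are measured with a solution of (7), if the tolerance $\epsilon$ is replaced by $\epsilon^2/(32H^2C^2)$.*

**Proof:** Take a hard POMDP with field $Q$. At each observation, add a one-step, zero-reward component of mass $D=16H^2C^2/\epsilon$. Equation (7) is unaffected by normalizing the mass, and it gives $\|Dq-Q^\pi\|_\infty\le2HC\|q\|_\infty$. Since $D\ge4HC$, we get $\|q\|_\infty\le2HC/D$, and hence $\|Dq-Q^\pi\|_\infty\le\epsilon/4$. A policy whose gaps under $q$ are at most $\epsilon/(2D)$ is therefore $\epsilon$-stable in the original POMDP. □

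## Deterministic Policies

A purely greedy method needs a stable policy that is also deterministic. This requirement determines the schedule as well as the credit.

**Theorem 5** *If a definition is persistent and conservative, then every POMDP has a deterministic stable policy. For every other definition, some POMDP has none, and deciding whether one exists is NP-hard. In particular, a calibrated definition always admits a deterministic stable policy if and only if its action values are Perkins's, up to a positive factor and terms that do not depend on the action.*

**Proof:** In the persistent, conservative case, $Q^\pi_o$ does not depend on $\pi_o$. Switching a deterministic policy to action $a$ at $o$ therefore changes $J$ by $Q^\pi_{o,a}-Q^\pi_{o,\pi(o)}$, as in Theorem 1 of Perkins (2002). Any maximizer of $J$ among deterministic policies is stable.

For the other cases, take a 3-CNF formula with $m$ clauses. Create binary observations $x_v,x'_v$ for each variable $v$, and $y_j$ for each clause $j$. Let $n_j(x)$ be the sum of $(1\pm x_v)/2$ over the literals of clause $j$. At a deterministic policy, this counts the true literals. Use Lemma 1(a,b) to realize the gradient of
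$$2m\sum_vx_vx'_v+\sum_jy_j\,n_j(x).$$
If the schedule is not persistent, use Lemma 1(c) to add the force $-y_j/2$ on each $y_j$. If it is persistent, the definition is not conservative, and Lemma 2 provides exact links. Use them to apply the force $y_j$ to a new binary observation $y'_j$, and the force $-y'_j/2$ to $y_j$. Any deterministic stable policy then has $y'_j=y_j$.

In both cases, a deterministic stable policy satisfies $y_j\,(n_j(x)-y_j/2)\ge0$. This implies $n_j(x)\ge1$, so the formula is satisfied.

Conversely, given a satisfying assignment $x$, set $x'=x$ and set all clause observations to $+1$. The clause observations and the $x'_v$ have gap zero. The clauses exert a force of at most $3m/2$ on $x_v$, while $x'_v$ exerts $2m$ in the direction of $x_v$. So $x_v$ has gap zero too.

The last statement of the theorem follows from Corollary 1, since persistent definitions are action-blind. □

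## Examples

Each of Perkins's three alterations can be made or omitted, which gives eight definitions. When the schedule is persistent and every occurrence is counted, the single decision at $o$ receives the sum of the returns that follow all occurrences of $o$. All eight definitions satisfy (C1)–(C3), and Theorem 1 classifies them. The table assumes $\gamma<1$. Each witness is a record whose only nonzero reward is a final reward $r$.

| Schedule | Occurrences counted | Discounting from | Status |
|---|---|---|---|
| persistent | first | start of episode | conservative (Perkins) |
| ordinary | every | start of episode | conservative (policy gradient) |
| ordinary | first | start of episode | hard: $c_0-c_1=\gamma r$ on $(o,o)$ |
| persistent | every | start of episode | hard: $c_0-c_1=\gamma^2r$ on $(o,o',o)$ |
| either | either | the occurrence | hard: $c_0-c_1=(\gamma-1)r$ on $(o,o')$ |

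Exactly two of the eight are tractable. The third and fourth rows remain hard when $\gamma=1$, so the difficulty can arise with neither discounting nor bootstrapping.

The same test applies to nonlinear credit. Clipping the return of the whole episode to $[-1,1]$ is conservative. Clipping the return that follows each decision is not, and neither is truncating that return after a fixed number of steps.

The textbook first-visit rule credits the first occurrence of each observation-action *pair* (Sutton & Barto 1998), so it is not action-blind. It is non-conservative even when $\gamma=1$. Show the binary observations $o,o',o'$, and pay 1 if all three actions are $+1$. With $p=\pi_{o,+1}$ and $q=\pi_{o',+1}$, the action values give the form $q^2\,dp+pq\,dq$, which is not exact. By Theorem 4 and Corollary 3, this three-step example implies an exponential lower bound for undiscounted first-visit Monte Carlo control.

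Condition (C2) cannot simply be dropped. Give credits $(-r_1,r_1)$ on two-step episodes with distinct observations, credit $r_0$ on one-step episodes, and zero credit otherwise. This definition is not conservative. However, its field is affine with an antisymmetric linear part. Minimizing the sum of the gaps is then a linear program, whose coefficients can be estimated from episodes.

## Conclusion

Within the class we have studied, a definition of action value allows efficient convergence in all POMDPs exactly when it always yields a gradient, given the hardness of PPAD. For calibrated, action-blind credit, this leaves one definition per schedule, up to scale and baselines. The ordinary schedule gives the policy gradient. The persistent schedule gives Perkins's action values, and only these always admit a deterministic greedy policy. For any non-conservative definition, no choice of learning rates, thresholds or exploration yields a general polynomial guarantee.

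The results are worst-case statements about reaching a stable policy. They leave room for methods that converge on restricted families of POMDPs, and for methods that earn high returns without settling. We have also not classified credits that depend on the policy's own probabilities, such as those with entropy bonuses or importance weights. Strong regularization can by itself make policy improvement a contraction, so a classification of those definitions would have to take the strength of the regularization into account.
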